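# The optimal exponent for particle approximations of generalized mean field control with convex–concave Lipschitz data and nondegenerate noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Mou proved that the $N$-particle HJB equations of generalized mean field control converge at rate $1/N$. Their Hamiltonian is a smooth function of the joint law of position and momentum, displacement convex in the former and concave in the latter, and their terminal cost is smooth and displacement convex. We determine what remains of this rate without smoothness, for nondegenerate individual noise and configurations with bounded fourth moment. For $\mathcal W_1$-Lipschitz data, the worst-case error is $N^{-2/\max\{d,4\}}$, up to a factor $\log^4N$. For $d\ge5$ and Lipschitz data with $C^{1,1}$ lifts, its exact order is $N^{-2/d}$ for the value and $N^{-1/d}$ for the gradient in root mean square. On this class, no post-processing of the systems with at most $N$ particles does better. The signs in the convexity assumption matter: uniformly Lipschitz Hamiltonians that are concave in momentum and semiconcave in position can have errors at least of order $N^{-1/d}$. The upper bounds allow additive common noise, and the lower bounds use none.

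## 1 Introduction

### 1.1 Context and motivation

Our object of study is the particle equation

$$
\partial_tV_N+\mathcal L_NV_N+H_N(x,\nabla_xV_N)=0,\qquad V_N(T,x)=U(\mu_x),\tag{1.1}
$$

posed on $[0,T)\times(\mathbb R^d)^N$. Here $\mu_x=\frac1N\sum_i\delta_{x_i}$, the matrices $a=\sigma\sigma^\top$ and $a_0=\sigma_0\sigma_0^\top$ are constant, and

$$
\mathcal L_N=\frac12\sum_i{\rm tr}(aD^2_{x_ix_i})+\frac12\sum_{i,j}{\rm tr}(a_0D^2_{x_ix_j}),\qquad H_N(x,p)=\mathcal H\Big(\frac1N\sum_i\delta_{(x_i,Np_i)}\Big).
$$

The generalized Hamiltonian $\mathcal H:\mathcal P_2(\mathbb R^{2d})\to\mathbb R$ may be nonlinear in the joint law of position and momentum. The formal limit of (1.1) is

$$
\begin{aligned}
&\partial_tV+\frac12\int{\rm tr}\big((a+a_0)D_x\partial_\mu V\big)d\mu+\frac12\iint{\rm tr}\big(a_0\partial^2_{\mu\mu}V\big)d\mu\,d\mu+\mathcal H\big((Id,\partial_\mu V)\sharp\mu\big)=0,\\
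&V(T,\mu)=U(\mu).
\end{aligned}\tag{1.2}
$$

Liao and Mou [17] assume that $\mathcal H$ and $U$ have six bounded derivatives, that both are displacement convex in position, and that $\mathcal H$ is displacement concave in momentum. Their key estimate is

$$
0\le D^2V_N\le C/N.\tag{1.3}
$$

From it they construct a global classical solution of (1.2) and prove

$$
|V_N(t,x)-V(t,\mu_x)|+\max_i|ND_{x_i}V_N(t,x)-\partial_\mu V(t,\mu_x,x_i)|\le C/N\tag{1.4}
$$

(see [17, Theorems 2.3 and 2.4, Proposition 3.1, Lemma 7.1]).

One may hope that (1.4) is a consequence of convexity and needs little smoothness. Indeed, the proof of (1.3) uses only operator norms of Hessians. Also, without individual noise, convexity gives $V_N(t,x)=V(t,\mu_x)$ in several less regular settings [6, 20]. The question matters because natural convex data are often just Lipschitz. For a compactly supported law $\nu$, two examples are

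$$
\inf\{\mathbb E[\alpha\cdot P]:{\rm Law}(\alpha)=\nu\},\qquad \sup\{\mathbb E[X\cdot Y]:{\rm Law}(Y)=\nu\}.
$$

The first is the Hamiltonian of a planner who distributes a given stock of velocities. The second is a transport cost.

We show how far (1.4) extends. For $d\ge5$, invertible $\sigma$ and bounded fourth moments, the answer is as follows.

| Regularity | $\mathcal H$ in position / momentum | Worst-case error of $V_N$ |
|---|---|---|
| smooth | convex / concave | $O(N^{-1})$, by [17] |
| Lipschitz, $C^{1,1}$ lifts | convex / concave | order $N^{-2/d}$ |
| Lipschitz | (semi)convex / (semi)concave | $N^{-2/d}$, up to $\log^4N$ |
| Lipschitz | semiconcave / concave | at least order $N^{-1/d}$ |

Thus (1.3) does not imply the rate $1/N$. On the other hand, the convex–concave structure alone gives the exponent $2/d$, although $\mathcal H$ acts on measures in dimension $2d$.

### 1.2 Our approach and related literature

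The rate $1/N$ for smooth limits or smooth convex costs also appears in [14, 15]. Without convexity, algebraic rates were obtained in [4, 6, 10], and in [2, 12] for nonconvex Hamiltonians. The closest result is due to Munoz [19]. He considers $\mathcal W_1$-Lipschitz costs on the torus, with a separated, uniformly convex $C^2$ Hamiltonian, and proves the rate $N^{-1/d}$ for $d\ge3$. This is optimal by an example of Daudin, Delarue and Jackson [10]. In these works on nonsmooth limits, the Hamiltonian is an integral of a function $H(x,p,\mu)$. We allow nonlinear and nonsmooth dependence on the law of the momentum, and show that the structure of [17] doubles the exponent for $d\ge4$.

The number $2/d$ comes from Bronshtein's entropy bound $\epsilon^{-d/2}$ for convex functions [3], which plays the same role for empirical quadratic transport costs [8]. Here the relevant test functions are $u\mapsto h(u,\nabla\psi(u))$, with $h$ convex–concave on $\mathbb R^{2d}$. They are neither convex nor concave, and counting in dimension $2d$ would give only the exponent $1/d$. Using the parametrization of Minty [18], we prove that restrictions of saddle functions to the diagonal still have entropy $\epsilon^{-d/2}$, up to logarithms. Restrictions of separately convex functions can be much rougher [16], and our last example exploits this difference.

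We then compare two particle systems directly by the maximum principle. The barrier is built from exponential weights on a tree of partitions, a device from online learning [7]. Its estimate closes because the heat kernel has an integrable singularity $(s-t)^{-1/2}$. This is a dual form of the mechanism used for shadow flows in [19]. Common noise is handled by a translation variable, as in [2, 11]. For $C^{1,1}$ data we use (1.3) and average $V_N$ over independent samples, as in [4, 11].

Our first lower bound adapts the idea of [10] of penalizing the distance to the optimal terminal law. The other two use a smooth functional that vanishes on every measure with at most $N$ atoms.

We do not determine whether the logarithms are necessary, nor the exponent for $C^{1,1}$ data when $d\le3$. For Lipschitz data, our constant depends on the ellipticity of $a$.

Section 2 states the results and Section 3 proves the entropy bound. Sections 4 and 5 contain the upper bounds, and Section 6 the lower bounds.

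## 2 Notations, assumptions and main results

**Throughout, $\sigma$ is invertible.** We identify functions of measures with their lifts to $L^2$ of an atomless probability space, and write $U(X)$ and $\mathcal H(X,P)$. A function $F$ on a Hilbert space is $\kappa$-semiconvex if $F+\frac\kappa2\|\cdot\|^2$ is convex, and $\kappa$-semiconcave if $-F$ is $\kappa$-semiconvex. A continuous $F$ has both properties exactly when it has a $\kappa$-Lipschitz gradient.

Data are called *smooth* if their derivatives of every positive order, in the Wasserstein sense for measure arguments, are continuous and bounded. Matrices and tensors carry the operator norm. We put

$$
\mathbf m_q(\mu)=1+\int|u|^q\mu(du),\qquad r_N=N^{-2/\max\{d,4\}}.
$$

We write $x^{(k)}\in(\mathbb R^d)^{kN}$ for the configuration in which each $x_i$ is repeated $k$ times.

**Assumption 2.1.** There are $K\ge1$ and $\kappa\ge0$ such that:

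1. $|\mathcal H(X,P)-\mathcal H(X',P')|\le K\,\mathbb E[|X-X'|+|P-P'|]$ and $|U(X)-U(X')|\le K\,\mathbb E|X-X'|$;
2. $U$ and $\mathcal H(\cdot,P)$ are $\kappa$-semiconvex, for every $P$;
3. $\mathcal H(X,\cdot)$ is $\kappa$-semiconcave, for every $X$.

**Assumption 2.2.** Assumption 2.1 holds with $\kappa=0$, and the lifts of $\mathcal H$ and $U$ have $K$-Lipschitz gradients on $L^2$.

Smooth data satisfying Assumption 2.1 with $\kappa=0$ belong to the class of [17].

Under item 1, standard parabolic theory gives a unique solution $V_N$ of (1.1) that is continuous, Lipschitz in $x$, and $C^{1,2}$ for $t<T$. It is symmetric in the particles. Comparison with its translates yields

$$
|ND_{x_i}V_N|\le K(1+T),\qquad |V_N(t,x)-V_N(t,x')|\le K(1+T)\,\mathcal W_1(\mu_x,\mu_{x'}).\tag{2.1}
$$

Let $\mathcal S$ be the set of functions $h(u,p)$ on $\mathbb R^{2d}$ that are $K$-Lipschitz in each of $u,p$, $\kappa$-semiconvex in $u$, and $\kappa$-semiconcave in $p$. This set is translation invariant.

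**Lemma 2.3.** Suppose Assumption 2.1. Then

$$
\mathcal H(\tilde\mu)-\mathcal H(\tilde\nu)\le\sup_{h\in\mathcal S}\int h\,d(\tilde\mu-\tilde\nu).
$$

The same holds for $U$, with $h$ independent of $p$.

*Proof.* Take independent $Z_i\sim\tilde\mu$ and $Z_i'\sim\tilde\nu$, and set

$$
h_n(z)=\sum_{k=1}^n\mathbb E\,\mathcal H\Big(\frac1n\Big(\sum_{i<k}\delta_{Z_i}+\delta_z+\sum_{k<i\le n}\delta_{Z_i'}\Big)\Big).
$$

Each summand lies in $\frac1n\mathcal S$, so $h_n\in\mathcal S$. The integral of $h_n$ against $\tilde\mu-\tilde\nu$ telescopes to $\mathbb E\mathcal H(\frac1n\sum\delta_{Z_i})-\mathbb E\mathcal H(\frac1n\sum\delta_{Z_i'})$. Let $n\to\infty$. The proof for $U$ is identical. ∎

**Lemma 2.4.** Suppose Assumption 2.1, and let $q\in\{2,4\}$ and $\epsilon>0$. Let $w$ be continuous, $C^{1,2}$ for $t<T$, and of linear growth. If $w$ satisfies both identities in (1.1) up to errors bounded by $\epsilon\,\mathbf m_q(\mu_x)$, then

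$$
|w-V_N|\le C\epsilon\,\mathbf m_q(\mu_x).
$$

Here $C$ depends only on $d,T,K$ and an upper bound for $|\sigma|+|\sigma_0|$.

*Proof.* We have $|H_N(x,p)-H_N(x,p')|\le K\sum_i|p_i-p_i'|$. The function $\varphi(x)=\mathbf m_q(\mu_x)$ satisfies $|\mathcal L_N\varphi|+K\sum_i|D_{x_i}\varphi|\le C'\varphi$. Hence $w\pm\epsilon e^{(C'+2)(T-t)}\varphi$ are a strict supersolution and a strict subsolution. The maximum principle applies because $\varphi$ is superlinear. ∎

Our first result constructs the limit and bounds the error.

**Theorem 2.5.** Suppose Assumption 2.1. There is a function $V$ on $[0,T]\times\mathcal P_2(\mathbb R^d)$ such that $V_M(t,y^M)\to V(t,\mu)$ whenever $M\to\infty$ and $\mathcal W_1(\mu_{y^M},\mu)\to0$. For all $N,t,x$,

$$
|V_N(t,x)-V(t,\mu_x)|\le C\,\mathbf m_4(\mu_x)\,r_N\log^4(eN),
$$

where $C$ depends only on $d,T,K,\kappa,\sigma$.

For the data of [17], $V$ is the classical solution of (1.2). For all data with $\kappa=0$, it is a limit of such solutions (Remark 4.4). With one more derivative, the logarithms and the dependence on ellipticity disappear.

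**Theorem 2.6.** Suppose Assumption 2.2 and $d\ge5$. Then (1.3) holds, the lift of $V(t,\cdot)$ is $C^{1,1}$, and

$$
|V_N(t,x)-V(t,\mu_x)|+\frac1N\sum_{i=1}^N\big|ND_{x_i}V_N(t,x)-\partial_\mu V(t,\mu_x,x_i)\big|^2\le C\,\mathbf m_4(\mu_x)N^{-2/d}.
$$

Here $C$ depends only on $d,T,K$ and an upper bound for $|\sigma|+|\sigma_0|$.

The next result shows that the exponent $2/d$ cannot be increased for any smooth convex–concave Hamiltonian that is linear in the law.

**Theorem 2.7.** Suppose $\sigma_0=0$ and $\mathcal H(\tilde\mu)=\int h\,d\tilde\mu$, where $h(u,p)$ is smooth, convex in $u$ and concave in $p$. There are a terminal cost $U$ and $c>0$ such that Assumption 2.2 holds and

$$
V_N(0,0)-V(0,\delta_0)\ge cN^{-2/d}\qquad\text{for all }N\ge1.
$$

For $d\le4$, the exponent in Theorem 2.5 is optimal because of the usual central limit obstruction (compare [10]). Indeed, $\mathcal H=0$, $\sigma_0=0$ and $U(X)=|\mathbb EX|$ give $V_N(0,0)-V(0,\delta_0)=N^{-1/2}\mathbb E|\sigma W_T|$, where $W$ is a standard Brownian motion.

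**Theorem 2.8.** Suppose $\sigma_0=0$ and $\mathcal H=0$. There are $K,c>0$, depending only on $d,T,\sigma$, with the following property. For every large $N$ there are smooth costs $U^0,U^1$ satisfying Assumption 2.2 with constant $K$, and a point $x^*\in([0,1]^d)^N$, such that $V_M^0=V_M^1$ for all $M\le N$, while

$$
|(V^1-V^0)(0,\mu_{x^*})|\ge cN^{-2/d},\qquad \min_i|\partial_\mu(V^1-V^0)(0,\mu_{x^*},x_i^*)|\ge cN^{-1/d}.
$$

Consequently, no approximation computed from $V_1,\dots,V_N$ improves either order in Theorem 2.6 uniformly over its class. This covers extrapolation in $N$ and the approximations of $\partial_\mu V$ in [17, Section 7]. There is no conflict with (1.4), whose constant involves stronger norms of the data.

Finally, semiconvexity of $\mathcal H$ in position cannot be traded for semiconcavity.

**Theorem 2.9.** Suppose $\sigma_0=0$. There are $K,\kappa,c>0$, depending only on $d,T,\sigma$, with the following property. For every large $N$ there are $x^*\in([0,1]^d)^N$ and smooth data satisfying item 1 of Assumption 2.1, with $U$ convex and $\mathcal H$ concave in $P$ and $\kappa$-semiconcave in $X$, such that

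$$
V_N(0,x^*)-V(0,\mu_{x^*})\ge cN^{-1/d}.
$$

Here $V$ exists because smooth data satisfy Assumption 2.1 with some constants, which may depend on $N$.

## 3 The entropy of saddle functions on the diagonal

For $\Lambda\ge1$, let $\mathcal F_\Lambda$ consist of the functions $f(u)=k(u,u)$ on $\mathbb R^d$, where $k(0,0)=0$ and $k(u,v)$ is $1$-Lipschitz in each of $u,v$, $\Lambda$-semiconvex in $u$, and $\Lambda$-semiconcave in $v$. Every such $f$ is $2$-Lipschitz. Put

$$
\|f\|_*=\sup_u\frac{|f(u)|}{1+|u|^2}.
$$

**Proposition 3.1.** There are successively finer finite partitions $\mathcal A_0=\{\mathcal F_\Lambda\},\mathcal A_1,\mathcal A_2,\dots$ of $\mathcal F_\Lambda$ such that the members of $\mathcal A_j$ have $\|\cdot\|_*$-diameter at most $C\Lambda2^{-j}$, and

$$
\log\#\mathcal A_j\le Cj^22^{jd/2}.
$$

The constant $C$ depends only on $d$.

*Proof.* Since $\mathcal F_\Lambda\subset\Lambda\mathcal F_1$, we may take $\Lambda=1$. Fix $\epsilon\in(0,1]$. We first cover $\mathcal F_1$ by $\exp(C\epsilon^{-d/2}\log(2/\epsilon))$ sets of diameter at most $C\epsilon$ in the supremum norm on the unit ball. By mollifying and taking closures, it suffices to treat $k\in C^1$.

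*Step 1: adapted nodes.* The function $\bar k(u,v)=k(u,v)+\frac12|u|^2-\frac12|v|^2$ is convex–concave, and $\bar k(u,u)=f(u)$. Set

$$
\alpha(u)=D_1\bar k(u,u),\qquad \beta(u)=D_2\bar k(u,u),\qquad m=\alpha-\beta.
$$

Then $|m(u)-2u|\le2$. For each $\zeta\in\sqrt\epsilon\,\mathbb Z^d$, Brouwer's theorem gives a point $u_\zeta$ with

$$
u_\zeta+m(u_\zeta)=\zeta,\qquad |\zeta-3u_\zeta|\le2.
$$

Let $\lambda_\zeta(z)$ be the multilinear interpolation weights of this grid, and put $J(z)=\sum_\zeta\lambda_\zeta(z)u_\zeta$. Since $\sum_\zeta\lambda_\zeta(z)\zeta=z$, we have $|z-3J(z)|\le2$.

For $|u|\le1$, the continuous map $z\mapsto3u+z-3J(z)$ therefore has a fixed point with $|z|\le5$. Thus $u=\sum_\zeta\lambda_\zeta u_\zeta$, with convex weights carried by the vertices of one grid cell. These vertices satisfy $|\zeta|\le5+\sqrt d$.

*Step 2: interpolation.* Take any convex weights on the vertices of one cell, and let $u=\sum\lambda_\zeta u_\zeta$. Convexity and concavity give

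$$
\begin{aligned}
f(u)&\ge\sum\lambda_\zeta\bar k(u,u_\zeta)\ge\sum\lambda_\zeta\big[f(u_\zeta)+\alpha(u_\zeta)\cdot(u-u_\zeta)\big],\\
f(u)&\le\sum\lambda_\zeta\bar k(u_\zeta,u)\le\sum\lambda_\zeta\big[f(u_\zeta)+\beta(u_\zeta)\cdot(u-u_\zeta)\big].
\end{aligned}\tag{3.1}
$$

The two rightmost expressions differ by

$$
\sum_\zeta\lambda_\zeta m(u_\zeta)\cdot(u_\zeta-u)=\frac12\sum_{\zeta,\zeta'}\lambda_\zeta\lambda_{\zeta'}\big(m(u_\zeta)-m(u_{\zeta'})\big)\cdot(u_\zeta-u_{\zeta'})\le\frac{d\epsilon}8.\tag{3.2}
$$

Here we used $4v\cdot w\le|v+w|^2$ and $|\zeta-\zeta'|^2\le d\epsilon$.

*Step 3: counting.* Associate with $f$ the list

$$
\big(u_\zeta,f(u_\zeta),\alpha(u_\zeta)\big)_{|\zeta|\le5+\sqrt d}.
$$

It has at most $C\epsilon^{-d/2}$ entries, all bounded by $C$.

Suppose that the lists of $f$ and $f'$ differ entrywise by at most $\epsilon$. Given $|u|\le1$, choose weights for $f$ as in Step 1, and put $u'=\sum\lambda_\zeta u_\zeta'$. Then $|u-u'|\le C\epsilon$. Applying (3.1)–(3.2) to both functions with these weights gives $|f(u)-f'(u')|\le C\epsilon$. Hence $|f(u)-f'(u)|\le C\epsilon$. Rounding the lists gives the required cover.

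*Step 4: the whole space.* For $R\ge1$, the function $R^{-2}f(R\,\cdot)$ belongs to $\mathcal F_1$. Apply Step 3 to it for each dyadic $R\in[1,2/\epsilon]$, and intersect the resulting covers. For $|u|\ge1/\epsilon$ we have $|f(u)|\le2\epsilon(1+|u|^2)$. We obtain a partition into at most $\exp(C\epsilon^{-d/2}\log^2(2/\epsilon))$ sets of $\|\cdot\|_*$-diameter at most $C\epsilon$.

Let $\mathcal A_j$ be the common refinement of these partitions for $\epsilon=2^{-1},\dots,2^{-j}$. The bound for $j=0$ follows from $\|f\|_*\le1$. ∎

## 4 A priori estimates on $V_N-V$ for Lipschitz data

In Sections 4.1–4.3, constants depend only on $d,T,K,\kappa,\sigma$. Fix $N_1,N_2\ge N$, and put $L=\log(eN)$ and $\tau=1/N$. For $x\in(\mathbb R^d)^{N_1}$ and $y\in(\mathbb R^d)^{N_2}$, write

$$
\langle f\rangle=\int f\,d(\mu_x-\mu_y),\qquad \mathbf W=\mathcal W_1(\mu_x,\mu_y),\qquad \mathbf M=\mathbf m_4(\mu_x)+\mathbf m_4(\mu_y),
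$$

$$
\mathcal D=\frac12\sum_i{\rm tr}(aD^2_{x_ix_i})+\frac12\sum_l{\rm tr}(aD^2_{y_ly_l}).
$$

Let $G_sf(u)=\mathbb Ef(u+\sigma W_s)$. For $0<s\le T+1$, differentiation of the Gaussian kernel gives

$$
|\nabla G_sf(u)|\le Cs^{-1/2}\|f\|_*(1+|u|^2).\tag{4.1}
$$

For $2$-Lipschitz $f$, it also gives

$$
|D^2G_sf|_\infty\le c_0s^{-1/2},\qquad |D^3G_sf|_\infty\le c_0s^{-1}.\tag{4.2}
$$

### 4.1 A regularized supremum

**Lemma 4.1.** For each $\Lambda\ge1$ there is a $C^\infty$ function $\Psi^\Lambda(s,x,y)$, $0\le s\le T$, with the following properties.

1. $-2\mathbf W\le\Psi^\Lambda\le2\mathbf W+C\Lambda r_NL^3$.
2. $\langle f\rangle\le\Psi^\Lambda(0,x,y)+C\Lambda r_N\mathbf M$ for all $f\in\mathcal F_\Lambda$.
3. There is a convex combination $\bar f$ of finitely many fixed elements of $\mathcal F_\Lambda$, with weights continuous in $(s,x,y)$, such that for all $i,l$,
$$
N_1D_{x_i}\Psi^\Lambda=\nabla G_{s+\tau}\bar f(x_i),\qquad N_2D_{y_l}\Psi^\Lambda=-\nabla G_{s+\tau}\bar f(y_l).
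$$
4. $(\mathcal D-\partial_s)\Psi^\Lambda\le C\Lambda r_NL\,\mathbf M/(s+\tau)$.

*Proof.* Let $j_*$ be the least positive integer with $2^{-j_*}\le r_N$. Then $j_*\le CL$, and

$$
\Sigma:=N^{-1/2}\sum_{j=1}^{j_*}2^{j(d/4-1)}\le Cr_NL.
$$

Set $\theta_j=\Lambda N^{-1/2}2^{-j(1+d/4)}$. Regard the partitions of Proposition 3.1 as the levels of a tree. At each leaf $A\in\mathcal A_{j_*}$, choose $f_A\in A$ and put $\Psi_A=\langle G_{s+\tau}f_A\rangle$. For $A\in\mathcal A_{j-1}$, define recursively

$$
\Psi_A=\theta_j\log\sum_{A'\in\mathcal A_j,\ A'\subset A}e^{\Psi_{A'}/\theta_j}.
$$

Let $\Psi^\Lambda$ be the value at the root. It is at least the maximum over the leaves, and exceeds this maximum by at most

$$
\sum_j\theta_j\log\#\mathcal A_j\le C\Lambda j_*^2\Sigma.
$$

This proves item 1. Item 2 follows because $\|f-f_A\|_*\le C\Lambda r_N$ for $f$ in the leaf $A$, and $|G_\tau f_A-f_A|\le C\sqrt\tau\le Cr_N$.

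Put $\pi_{A'}=e^{(\Psi_{A'}-\Psi_A)/\theta_j}$. These weights sum to one, and $D\Psi_A=\sum\pi_{A'}D\Psi_{A'}$. By induction, item 3 holds at every node $A$, with $\bar f$ in the convex hull of $A$.

The operator $\mathcal D-\partial_s$ annihilates the functions at the leaves. At a node $A\in\mathcal A_{j-1}$,

$$
(\mathcal D-\partial_s)\Psi_A=\sum_{A'}\pi_{A'}(\mathcal D-\partial_s)\Psi_{A'}+\frac1{2\theta_j}\sum_{A'}\pi_{A'}\sum_v\big|\sigma^\top D_v(\Psi_{A'}-\Psi_A)\big|^2,
$$

where $v$ runs over all the variables $x_i,y_l$. The convex combinations attached to $A'$ and $A$ are within $C\Lambda2^{-j}$ in $\|\cdot\|_*$. By (4.1), the last term is at most

$$
\frac{C\Lambda^24^{-j}\mathbf M}{\theta_jN(s+\tau)}.
$$

The sum over $j$ is $C\Lambda\Sigma\,\mathbf M/(s+\tau)$, which proves item 4. ∎

### 4.2 The barrier

We write $\partial_t^+$ for the right derivative.

**Lemma 4.2.** There are a continuous function $\Phi(t,x,y)$, of class $C^2$ in $(x,y)$ and right differentiable in $t$, and a bounded right-continuous function $\omega\ge0$ with $\int_0^T\omega\le Cr_NL^3$, such that:

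1. $-C\mathbf W\le\Phi\le C\mathbf W+Cr_NL^4$.
2. $\langle g\rangle\le\Phi(T,x,y)+Cr_N\mathbf M$ for all $g\in\mathcal S$ independent of $p$.
3. For each $(t,x,y)$ with $t<T$, there is $\psi\in C^3(\mathbb R^d)$ with $N_1D_{x_i}\Phi=\nabla\psi(x_i)$, $N_2D_{y_l}\Phi=-\nabla\psi(y_l)$, and
$$
(\partial_t^++\mathcal D)\Phi+\sup_{h\in\mathcal S}\big\langle h(\cdot,\nabla\psi(\cdot))\big\rangle\le\omega(t)\mathbf M.
$$

*Proof. Step 1: weights.* Put $b(t)=T-t+\tau$ and

$$
\ell(t)=\big(2c_0K^2+K\sqrt{T+1}\big)e^{\lambda(T-t)}b(t)^{-1/2},
$$

where $\lambda>0$. Thus $\ell\ge K$. From $e^{-\lambda s}\le(\lambda s)^{-1/4}$ we get, with $b=b(t)$,

$$
\int_t^T\frac{\ell(s)}{\sqrt{s-t}}\,ds\le\ell(t)\lambda^{-1/4}b^{1/2}\int_0^b\frac{ds}{s^{3/4}\sqrt{b-s}}\le C\lambda^{-1/4}\ell(t).
$$

Fix $\lambda$ so that the right side is at most $\ell(t)/(2c_0K)$. Splitting the next integral at $s-t=b/2$ also gives

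$$
\int_t^T\frac{\ell(s)}{s-t+\tau}\,ds\le CL\,\ell(t).
$$

*Step 2: a class of potentials.* Consider

$$
\psi=KG_{b(t)}g+\int_t^T\ell(s)G_{s-t+\tau}f_s\,ds,\tag{4.3}
$$

where $g$ and the $f_s$ are $2$-Lipschitz and vanish at the origin. By (4.2) and Step 1,

$$
K|D^2\psi|_\infty\le\ell(t),\qquad K|D^3\psi|_\infty+\kappa|D^2\psi|_\infty^2\le C_1\big(b(t)^{-1/2}+L\big)\ell(t),\tag{4.4}
$$

where we take $C_1\ge\kappa$. Define

$$
\Lambda(t)=1+\big\lfloor C_1\big(b(t)^{-1/2}+L\big)\big\rfloor.
$$

This is a right-continuous step function with finitely many values, and $\int_0^T\ell\Lambda\le CL$.

For $h\in\mathcal S$, put $k(u,v)=h(u,\nabla\psi(v))$. This function is $\ell(t)$-Lipschitz in each variable and $\kappa$-semiconvex in $u$. At each $(u,p)$ there is $\xi$ with $|\xi|\le K$ and

$$
h(u,p')\le h(u,p)+\xi\cdot(p'-p)+\tfrac\kappa2|p'-p|^2\qquad\text{for all }p'.
$$

Expanding $\nabla\psi$ shows that $k$ is semiconcave in $v$ with constant $K|D^3\psi|_\infty+\kappa|D^2\psi|^2_\infty$. Hence (4.4) gives

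$$
h(\cdot,\nabla\psi(\cdot))-h(0,\nabla\psi(0))\in\ell(t)\mathcal F_{\Lambda(t)}.\tag{4.5}
$$

*Step 3: construction.* Set

$$
\Phi(t,x,y)=K\Psi^{1+\kappa}(T-t,x,y)+\int_t^T\ell(s)\Psi^{\Lambda(s)}(s-t,x,y)\,ds.
$$

Items 1 and 2 follow from the corresponding items of Lemma 4.1, since $(g-g(0))/K\in\mathcal F_{1+\kappa}$ for $g$ as in item 2.

By Lemma 4.1(3), the gradients of $\Phi$ have the stated form, with $\psi$ as in (4.3). By Lemma 4.1(4),

$$
(\partial_t^++\mathcal D)\Phi\le-\ell(t)\Psi^{\Lambda(t)}(0,x,y)+Cr_NL\,\mathbf M\Big(\frac1{b(t)}+\int_t^T\frac{\ell(s)\Lambda(s)}{s-t+\tau}\,ds\Big).
$$

Together with (4.5) and Lemma 4.1(2), this proves item 3 with

$$
\omega(t)=Cr_N\Big(\ell(t)\Lambda(t)+\frac L{b(t)}+L\int_t^T\frac{\ell(s)\Lambda(s)}{s-t+\tau}\,ds\Big).
$$

Fubini's theorem gives $\int_0^T\omega\le Cr_NL^3$. ∎

### 4.3 The propagation of chaos

*Proof of Theorem 2.5.* For a large constant $C_2$, let $\vartheta$ be the continuous solution of

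$$
-\partial_t^+\vartheta=C_2\vartheta+\omega+r_N,\qquad \vartheta(T)=C_2r_N.
$$

Then $C_2r_N\le\vartheta\le Cr_NL^3$. Choose $\gamma>0$ with $\gamma\,{\rm tr}\,a_0<r_N$. For $z\in\mathbb R^d$, write $x+z=(x_i+z)_i$ and consider

$$
Q(t,x,y,z)=V_{N_1}(t,x+z)-V_{N_2}(t,y+z)-\Phi(t,x,y)-\vartheta(t)\mathbf M-\gamma|z|^2.
$$

The first three terms grow at most linearly, so $Q$ attains its maximum.

Suppose that this happens at some $t<T$. At that point,

$$
N_1D_{x_i}V_{N_1}=\nabla\psi(x_i)+4\vartheta|x_i|^2x_i,\qquad N_2D_{y_l}V_{N_2}=\nabla\psi(y_l)-4\vartheta|y_l|^2y_l.
$$

By the Lipschitz bound, Lemma 2.3 and the translation invariance of $\mathcal S$, the two Hamiltonians there satisfy

$$
H_{N_1}-H_{N_2}\le\sup_{h\in\mathcal S}\langle h(\cdot,\nabla\psi(\cdot))\rangle+4K\vartheta\mathbf M.
$$

The operator $\frac12{\rm tr}(a_0D^2_{zz})$ produces the common noise terms of both equations. Also $\mathcal D\mathbf M\le C\mathbf M$. Hence Lemma 4.2(3) gives

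$$
0\ge\Big(\partial_t^++\mathcal D+\tfrac12{\rm tr}(a_0D^2_{zz})\Big)Q\ge\big((C_2-4K-C)\vartheta+r_N\big)\mathbf M-\gamma\,{\rm tr}\,a_0.
$$

The right side is positive for large $C_2$, a contradiction.

At $t=T$, Lemmas 2.3 and 4.2(2) give $Q\le0$ if $C_2$ is large. Thus $Q\le0$ everywhere. Taking $z=0$, and then exchanging the two systems, we obtain

$$
|V_{N_1}(t,x)-V_{N_2}(t,y)|\le C\mathbf W+Cr_NL^4\mathbf M\qquad(N_1,N_2\ge N).\tag{4.6}
$$

If $\mu$ has a finite fourth moment, choose $\mu_{y^M}\to\mu$ in $\mathcal W_1$ with bounded fourth moments. By (4.6), $V_M(t,y^M)$ is a Cauchy sequence. By (2.1), its limit $V(t,\mu)$ is the same for all $\mathcal W_1$-approximating sequences and is Lipschitz in $\mu$. The definition and the convergence extend to $\mathcal P_2$ by density and (2.1).

Finally, take $N_1=N$ and $y=x^{(k)}$ in (4.6), and let $k\to\infty$. ∎

### 4.4 Approximation by smooth data

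We use the smoothing of [9].

**Lemma 4.3.** Suppose Assumption 2.1 or Assumption 2.2. There are smooth data $(\mathcal H^n,U^n)$ satisfying the same assumption with the same constants, and numbers $\epsilon_n\to0$, such that

$$
\sup_N|V_N^n-V_N|/\mathbf m_2\le\epsilon_n,\qquad |V^n-V|/\mathbf m_2\le\epsilon_n
$$

at all points.

*Proof.* Take independent $Z_i\sim\tilde\mu$ and standard Gaussian vectors $\Xi_i$. Put

$$
\mathcal H^n(\tilde\mu)=\mathbb E\,\mathcal H\Big(\frac1n\sum_{i=1}^n\delta_{Z_i+\Xi_i/n}\Big),
$$

and define $U^n$ likewise. This is the integral against $\tilde\mu^{\otimes n}$ of a Gaussian convolution of a Lipschitz function, so it is smooth.

Lipschitz, semiconvexity and semiconcavity inequalities pass to $\mathcal H^n$ and $U^n$: apply them to the empirical variables and take expectations. By [13, Theorem 1], $|\mathcal H^n-\mathcal H|$ and $|U^n-U|$ are bounded by $o(1)\,\mathbf m_2$. Now apply (2.1) and Lemma 2.4 with $q=2$, and let $N\to\infty$. ∎

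**Remark 4.4.** For the data of [17], Theorem 2.4 and Proposition 3.1 there identify $V$ with the classical solution of (1.2). When $\kappa=0$, this applies to each $V^n$. So $V$ is the limit, uniformly on bounded sets, of those classical solutions.

## 5 A priori estimates on $V_N-V$ for $C^{1,1}$ data

Constants in this section have the dependence stated in Theorem 2.6. We recall the Riccati argument of [17, Lemma 5.4] to record which norms it uses.

**Lemma 5.1.** Suppose Assumption 2.2. Then $V_N(t,\cdot)$ is convex and $C_0/N$-semiconcave, with $C_0=K(1+T)e^{2KT}$.

*Proof.* By Lemma 4.3 we may take smooth data. For fixed $N$, Duhamel's formula then shows that all spatial derivatives of $V_N$ are bounded.

Let $X$ be the diffusion started from $(t,x)$ with generator $\mathcal L_N+\nabla_pH_N(\cdot,\nabla V_N)\cdot\nabla$. Then $Y_s=D^2V_N(s,X_s)$ satisfies

$$
dY=-(H_{xx}+H_{xp}Y+YH_{px}+YH_{pp}Y)\,ds+d(\text{martingale}).
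$$

Here $0\le Y_T\le K/N$, and the second derivatives of $H_N$ satisfy $0\le H_{xx}\le K/N$, $|H_{xp}|\le K$ and $H_{pp}\le0$.

Apply Itô's formula to $\Gamma Y\Gamma^\top$, with $\Gamma_t=I$. The choice $\dot\Gamma=\Gamma(H_{xp}+\frac12YH_{pp})$ gives $Y_t\ge0$. The choice $\dot\Gamma=\Gamma H_{xp}$ gives $Y_t\le C_0/N$. ∎

**Lemma 5.2.** Let $F$ have a lift with $K$-Lipschitz gradient. Let $\nu$ be a random probability measure with mean $\bar\nu\in\mathcal P_2$. Then

$$
|\mathbb EF(\nu)-F(\bar\nu)|\le K\,\mathbb E\mathcal W_2^2(\nu,\bar\nu).
$$

*Proof.* The gradient of the lift at $Z$ is $\partial_\mu F({\rm Law}(Z),Z)$; see [5, Section 5.2]. So every coupling $\pi$ of $\bar\nu$ and $\nu'$ satisfies

$$
\Big|F(\nu')-F(\bar\nu)-\int\partial_\mu F(\bar\nu,u)\cdot(v-u)\,d\pi\Big|\le\frac K2\int|v-u|^2d\pi.
$$

Apply this to a measurably chosen optimal coupling of $\bar\nu$ and $\nu$, and take expectations. The mean of that coupling couples $\bar\nu$ with itself. Applying the inequality to this mean bounds the expected linear term by $\frac K2\mathbb E\mathcal W_2^2(\nu,\bar\nu)$. ∎

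*Proof of Theorem 2.6.* Let $\xi=(\xi_1,\dots,\xi_N)$ be independent with law $\mu$. For $d\ge5$, [13, Theorem 1] with $p=2$ and $q=4$ gives

$$
\rho:=\mathbb E\mathcal W_2^2(\mu_\xi,\mu)\le C\,\mathbf m_4(\mu)N^{-2/d}.
$$

Fix $t$, and put $P_i(x)=ND_{x_i}V_N(t,x)$ and $\bar P(u)=\mathbb EP_1(u,\xi_2,\dots,\xi_N)$. By Lemma 5.1, the maps $P=(P_i)_i$ and $\bar P$ are $C_0$-Lipschitz.

*Step 1: concentration of the momenta.* Let $\xi'$ be an independent copy of $\xi$. Exchanging two particles shows that $|P_i(\xi')-P_j(\xi')|\le C_0|\xi_i'-\xi_j'|$. Coordinatewise Lipschitz extension gives a $C$-Lipschitz map $p'$, depending measurably on $\xi'$ alone, with $p'(\xi_i')=P_i(\xi')$. Matching $\xi$ and $\xi'$ optimally, we find

$$
\frac1N\sum_i|P_i(\xi)-p'(\xi_i)|^2\le C\,\mathcal W_2^2(\mu_\xi,\mu_{\xi'}).
$$

Since $\bar P(\xi_i)=\mathbb E[P_i(\xi)\mid\xi_i,\xi']$, it follows that

$$
\mathbb E|P_1(\xi)-\bar P(\xi_1)|^2\le C\rho.\tag{5.1}
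$$

*Step 2: the Hamiltonian.* Set

$$
\nu=\frac1N\sum_i\delta_{(\xi_i,P_i(\xi))},\qquad \bar\nu={\rm Law}(\xi_1,P_1(\xi)),\qquad \tilde\mu=(Id,\bar P)\sharp\mu.
$$

By (5.1) and the Lipschitz bound on $\bar P$, both $\mathbb E\mathcal W_2^2(\nu,\tilde\mu)$ and $\mathcal W_2^2(\bar\nu,\tilde\mu)$ are at most $C\rho$. Lemma 5.2 gives $|\mathbb E\mathcal H(\nu)-\mathcal H(\bar\nu)|\le C\rho$.

Next expand $\mathcal H(\xi_1,P_1(\xi))$ around $(\xi_1,\bar P(\xi_1))$. The linear term vanishes, because the gradient there is a function of $\xi_1$. By (5.1),

$$
|\mathbb E\mathcal H(\nu)-\mathcal H(\tilde\mu)|\le C\rho.\tag{5.2}
$$

*Step 3: an approximate solution.* Put $\hat V(t,\mu)=\mathbb EV_N(t,\xi)$. For $y\in(\mathbb R^d)^M$, set

$$
w(t,y)=\hat V(t,\mu_y)=M^{-N}\sum_{I\in\{1,\dots,M\}^N}V_N(t,y_{I_1},\dots,y_{I_N}).
$$

With $\mu=\mu_y$, we have $MD_{y_j}w=\bar P(y_j)$. Moreover, $\mathcal L_Mw$ differs from $\mathbb E\mathcal L_NV_N(t,\xi)$ only through tuples $I$ with repeated entries. Their proportion is at most $N^2/M$, so the difference is at most $C_N/M$, with $C_N$ independent of $M$.

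By (5.2), and by Lemma 5.2 applied to $U$, the function $w$ solves the $M$-particle problem up to $(CN^{-2/d}+C_N/M)\mathbf m_4(\mu_y)$. Apply Lemma 2.4, take $y=x^{(k)}$ and let $k\to\infty$. This gives

$$
|\hat V(t,\mu_x)-V(t,\mu_x)|\le C\,\mathbf m_4(\mu_x)N^{-2/d}.
$$

*Step 4: removing the sampling.* Take $\mu=\mu_x$. By Lemma 5.1,

$$
\Big|V_N(t,x')-V_N(t,x)-\frac1N\sum_iP_i(x)\cdot(x_i'-x_i)\Big|\le\frac{C_0}{2N}|x'-x|^2.\tag{5.3}
$$

Sample $N$ indices uniformly with replacement. Reorder them as $I_1,\dots,I_N$ so that $x_i'=x_{I_i}$ is optimally matched to $x_i$. The matrix $\Pi_{ij}=\mathbb P(I_i=j)$ is doubly stochastic, and $\frac1N\sum\Pi_{ij}|x_j-x_i|^2=\rho$.

By Birkhoff's theorem, $\Pi$ is an average of permutation matrices. Permutations leave $V_N$ unchanged, so (5.3) gives

$$
\Big|\frac1N\sum_{i,j}\Pi_{ij}P_i(x)\cdot(x_j-x_i)\Big|\le\frac{C_0}2\rho.
$$

Taking expectations in (5.3) now yields $|\hat V(t,\mu_x)-V_N(t,x)|\le C_0\rho$. This proves the estimate on the values.

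*Step 5: gradients.* Passing to the limit in Lemma 5.1 shows that the lift of $V(t,\cdot)$ is convex and $C_0$-semiconcave, hence $C^{1,1}$. Put $g(x)=V_N(t,x)-V(t,\mu_x)$ and $\zeta=N\nabla g(x)$. Then $g$ is $C_0/N$-semiconvex, so

$$
g(x+\zeta/C_0)-g(x)\ge\frac{|\zeta|^2}{2C_0N}.
$$

By (2.1), $|\zeta_i|\le2K(1+T)$, and so $\mathbf m_4(\mu_{x+\zeta/C_0})\le C\,\mathbf m_4(\mu_x)$. The estimate on the values bounds the left side, which finishes the proof. ∎

## 6 The lower bounds

In this section $\sigma_0=0$, and constants do not depend on $N$. Fix a smooth convex function $\phi$ with $\nabla\phi(u)=u$ on $[0,1]^d$; as before, its derivatives of positive order are bounded. Fix a nonzero $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\chi\ge0$ and $|D^2\chi|\le1$.

Given $N$, let $\eta=1/\lceil(2N)^{1/d}\rceil$. Divide the unit cube into $\eta^{-d}\ge2N$ open cubes $Q_k$ of side $\eta$ and centre $z_k$. Put $\chi_k(u)=\chi((u-z_k)/\eta)$.

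### 6.1 One terminal cost for all $N$

*Proof of Theorem 2.7.* Let $\phi_1(u)=\min_z\{\phi(z)+\frac12|u-z|^2\}$. The minimizer $R(u)=(Id+\nabla\phi)^{-1}(u)$ defines a diffeomorphism, $\phi_1$ is smooth and convex, and

$$
\phi(z)+\tfrac12|u-z|^2\ge\phi_1(u)+\tfrac12|z-R(u)|^2.\tag{6.1}
$$

Let $v$ solve $\partial_tv+\frac12{\rm tr}(aD^2v)+h(u,\nabla v)=0$ with $v(T)=\phi_1$. Then $v_M(t,y)=\frac1M\sum_iv(t,y_i)$ solves the differential equation in (1.1) for every $M$. Define

$$
dX_t^*=D_ph\big(X_t^*,\nabla v(t,X_t^*)\big)\,dt+\sigma\,dW_t,\qquad X_0^*=0,\qquad \nu={\rm Law}(R(X_T^*)).
$$

A nondegenerate Brownian motion with bounded drift has a Gaussian lower bound on its transition density [1]. Hence the density of $\nu$ is bounded below by a positive constant on $[0,1]^d$.

Let $\mathcal B=\{f\in C_c^\infty((0,1)^d):|D^2f|\le1\}$, and set

$$
\mathcal E(Z)=\sup_{f\in\mathcal B}\Big\{\int f\,d\nu-\mathbb Ef(Z)\Big\},\qquad U(X)=\inf_Z\Big\{\mathbb E\phi(Z)+\mathcal E(Z)+\tfrac12\mathbb E|X-Z|^2\Big\}.
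$$

The functions $\phi-f$, $f\in\mathcal B$, are convex and uniformly Lipschitz. Thus $U$ is the Moreau envelope of a convex $L^1$-Lipschitz function. It is therefore convex and $L^1$-Lipschitz, with a $1$-Lipschitz gradient. It depends only on ${\rm Law}(X)$, because the infimum of $\mathbb E|X-Z|^2$ over $Z$ with a given law is the squared Wasserstein distance. So Assumption 2.2 holds.

Suppose that $X$ takes at most $N$ values. Then at least half of the cubes $Q_k$ contain no value of $R(X)$. Let $f$ be the sum of $\eta^2\chi_k$ over these cubes. Then $f\in\mathcal B$ and $\int f\,d\nu\ge c\eta^2$.

Both $f$ and $\nabla f$ vanish at $R(X)$, so $f(Z)\le\frac12|Z-R(X)|^2$ for every $Z$. With (6.1), this gives

$$
U(X)\ge\mathbb E\phi_1(X)+c\eta^2.
$$

By comparison, $V_N(0,0)\ge v(0,0)+c\eta^2$.

It remains to show that $V(0,\delta_0)\le v(0,0)$. Since $h$ is concave in $p$, the function $V_M-v_M$ is a submartingale along $M$ independent copies $X^{*,i}$ of $X^*$. The choice $Z=R(X)$ gives $U(X)-\mathbb E\phi_1(X)\le\mathcal E(R(X))$. Hence

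$$
V_M(0,0)-v(0,0)\le C\,\mathbb E\mathcal W_1\Big(\frac1M\sum_i\delta_{R(X_T^{*,i})},\nu\Big)\longrightarrow0.\qquad∎
$$

### 6.2 Data that $N$ particles cannot distinguish

Take $N$ large enough that $\eta^2\le T$, and put $n=\lfloor N^{1/d}\rfloor$. Let $x^*$ consist of the $n^d$ centres of the grid of side $1/n$ in the unit cube, with the remaining particles at the origin. Put $\gamma_t=\mu_{x^*}*\mathcal N(0,ta)$.

We have $1/n\le6\eta$ and $N\le(2n)^d$. For $\eta^2\le t\le T$, compare each grid centre with the points of its cube. This shows that the density of $\gamma_t$ at $u\in[0,1]^d$ is at least

$$
c\int_{[0,1]^d}t^{-d/2}e^{-C|u-z|^2/t}dz\ge c_*>0.\tag{6.2}
$$

Write $S=\bigcup_kQ_k\times Q_k\subset\mathbb R^{2d}$.

**Lemma 6.1.** There is a smooth $B:\mathcal P_2(\mathbb R^{2d})\to[0,1]$ with the following properties.

1. $B=0$ on measures with at most $N$ atoms.
2. For $\eta^2\le t\le T$, $B=1$ on $\mathcal W_1$-neighbourhoods of $(Id,Id)\sharp\gamma_t$ and $(Id,\nabla\phi)\sharp\gamma_t$.
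3. For $Z,Y\in L^2$, the derivatives of $s\mapsto B(Z+sY)$ at $s=0$ satisfy
$$
|\dot B|\le C\eta^{-1}\mathbb E[|Y|1_S(Z)],\qquad |\ddot B|\le C\eta^{-2}\mathbb E[|Y|^21_S(Z)].
$$

*Proof.* Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Define

$$
q_k(\tilde\mu)=\frac{\int\chi_k(u)^2\chi_k(p)^2\,\tilde\mu(du\,dp)}{c_*\eta^d\int\chi^4},\qquad B(\tilde\mu)=\theta\Big(\eta^d\sum_k\theta\big(q_k(\tilde\mu)\big)\Big).
$$

With at most $N$ atoms, at most half of the $q_k$ are nonzero. This gives item 1. At the measures in item 2, every $q_k$ is at least $1$ by (6.2). This gives item 2.

Let $1_k$ be the indicator of $\{Z\in Q_k\times Q_k\}$. Differentiation gives

$$
|\dot q_k|\le C\eta^{-d-1}\mathbb E[|Y|1_k],\qquad |\ddot q_k|\le C\eta^{-d-2}\mathbb E[|Y|^21_k].
$$

Since the integrand of $q_k$ is a square, the Cauchy–Schwarz inequality also gives

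$$
|\dot q_k|^2\le Cq_k\,\eta^{-d-2}\mathbb E[|Y|^21_k].
$$

The function $q\,\theta''(q)$ is bounded. Summing over $k$ proves the bounds of item 3 for $\eta^d\sum_k\theta(q_k)$. The chain rule and the Cauchy–Schwarz inequality transfer them to $B$. ∎

*Proof of Theorem 2.8.* Fix a unit vector $e$ and $\zeta\in C_c^\infty((-1,1))$ with $\zeta(0)=\zeta'(0)=1$. Put $l(X)=e\cdot(\mathbb EX-\int u\,d\mu_{x^*})$, and

$$
U^0(X)=\mathbb E\phi(X)+\sqrt{1+l(X)^2},\qquad U^1(X)=U^0(X)+c_1\eta^2B(X,X)\,\zeta\big(l(X)/\eta\big).
$$

Both are smooth. In a direction $Y$, the second derivative of $U^0$ lies between $2^{-3/2}I$ and $C\,\mathbb E|Y|^2$, where

$$
I=\mathbb E\big[|Y|^21_{[0,1]^d}(X)\big]+(e\cdot\mathbb EY)^21_{\{|l(X)|\le1\}}.
$$

By Lemma 6.1(3), the first and second derivatives of $U^1-U^0$ are bounded in absolute value by $Cc_1\eta\,\mathbb E|Y|$ and $Cc_1I$. For a small fixed $c_1$, both costs therefore satisfy Assumption 2.2 with $K$ independent of $N$.

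By Lemma 6.1(1), $V_M^0=V_M^1$ for $M\le N$. Since $\mathcal H=0$, the law of large numbers gives $V^i(0,\mu)=U^i(\mu*\mathcal N(0,Ta))$. By Lemma 6.1(2), for $\mu$ near $\mu_{x^*}$,

$$
V^1(0,\mu)-V^0(0,\mu)=c_1\eta^2\zeta\big(l(\mu)/\eta\big).
$$

At $\mu_{x^*}$ this equals $c_1\eta^2$, and its Wasserstein gradient equals $c_1\eta e$. ∎

### 6.3 The role of the signs

*Proof of Theorem 2.9.* Put $g(z)=\sqrt{\eta^2+|z|^2}-\eta$, and define

$$
h(u,p)=-g(p-\nabla\phi(u))-\tfrac12{\rm tr}(aD^2\phi(u)),
$$

$$
\mathcal H(\tilde\mu)=\int h\,d\tilde\mu-c_1\eta B(\tilde\mu),\qquad U(\mu)=\int\phi\,d\mu.
$$

These data are smooth. They are Lipschitz uniformly in $N$, by $|\nabla g|\le1$ and Lemma 6.1(3).

The function $g$ is convex, and $D^2g\ge c/\eta$ on $\{|z|\le\sqrt d\,\eta\}$. On $S$ we have $D^2\phi(u)=I$ and $|p-\nabla\phi(u)|\le\sqrt d\,\eta$. Therefore

$$
D^2_{pp}h\le-c\eta^{-1}1_S,\qquad D^2_{uu}h\le C-c\eta^{-1}1_S.
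$$

For a small fixed $c_1$, Lemma 6.1(3) shows that $\mathcal H$ is concave in $P$ and $C$-semiconcave in $X$.

Put $v_M(y)=\frac1M\sum_i\phi(y_i)$ and $\tilde\mu_y=(Id,\nabla\phi)\sharp\mu_y$. Then

$$
\mathcal L_Mv_M+H_M(y,\nabla v_M)=-c_1\eta B(\tilde\mu_y).
$$

In particular, $V_N=v_N$. For general $M$, the difference $w=V_M-v_M$ vanishes at time $T$ and satisfies

$$
(\partial_t+\mathcal L_M)w=H_M(y,\nabla v_M)-H_M(y,\nabla V_M)+c_1\eta B(\tilde\mu_y).\tag{6.3}
$$

By (2.1), the right side is bounded in absolute value by a constant $C$.

Suppose that $B=1$ near $\tilde\mu_y$. Since $\nabla g(0)=0$, we then have $\nabla_pH_M(y,\nabla v_M)=0$. By concavity, $\nabla v_M$ maximizes $H_M(y,\cdot)$. At such $y$, the right side of (6.3) is at least $c_1\eta$.

Take $M=kN$ and apply Itô's formula to $w$ along $Y_t^i=y_i+\sigma W_t^i$, where $y=(x^*)^{(k)}$ and the $W^i$ are independent. For each $t$, we have $\mu_{Y_t}\to\gamma_t$ in $\mathcal W_1$, in probability, as $k\to\infty$. By Lemma 6.1(2) and dominated convergence,

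$$
V_N(0,x^*)-V(0,\mu_{x^*})=-\lim_{k\to\infty}w(0,y)\ge c_1\eta(T-\eta^2)-C\eta^2.
$$

For large $N$, this is at least $cN^{-1/d}$. ∎

**Remark 6.2.** Replacing $(\mathcal H(X,P),U)$ by $(-\mathcal H(X,-P),-U)$ replaces $V_N$ by $-V_N$. Applied to the last example, this gives data that satisfy items 1 and 2 of Assumption 2.1 uniformly in $N$, are convex in $P$, and have error at least $cN^{-1/d}$. So neither curvature condition on $\mathcal H$ can be reversed on its own. Reversing all the curvature conditions together preserves Theorem 2.5.
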